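\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[margin=1.1in]{geometry}
\usepackage{parskip}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}

\title{Byzantine-Resilient Decentralized UCB:\\
A Short Proof and a Necessary Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a decentralized multi-armed bandit problem, agents learn from their neighbors' reports, some of which may be forged. Zhu, Koppel, Velasquez and Liu proposed an upper confidence bound (UCB) algorithm for this setting and stated a regret bound that never exceeds the one for single-agent UCB1. We show that the bound is false as stated, even with two arms on a complete graph satisfying their $3f+1$ degree condition. Only its additive constant is at fault. We give a short proof for the same algorithm, under the same hypotheses and with the same logarithmic term, in which $1+\pi^2/3$ becomes $8(d+2)^4$ for an agent with $d$ neighbors. Polynomial growth in $d$ is unavoidable. We also prove the bound with its original constants at every horizon beyond a threshold depending only on $d$. The proof compares the filtered estimate with one honest sample mean, so it needs no concentration inequality for a combination of agents.
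\end{abstract}

\section{Introduction}

A learner in a multi-armed bandit (MAB) problem repeatedly chooses among arms with unknown mean rewards, and its regret is the expected reward lost by not always choosing the best arm \cite{LS}. The UCB1 rule \cite{ACF} keeps the regret logarithmic in the horizon $T$. Several learners facing the same arms can pool their observations over a network. Doing so exposes them to \emph{Byzantine} agents, whose reports are arbitrary.

Zhu, Koppel, Velasquez and Liu \cite{ZKVL} designed a UCB rule for such networks. Each agent ignores neighbors with too few samples, deletes the most extreme of the remaining reports, and averages the rest. The main result, \cite[Theorem 2]{ZKVL}, is a per-agent regret bound, from which the comparisons with non-cooperative learning are deduced. Its proof rewrites the trimmed mean as a weighted sum of honest sample means, enumerates the sample counts of all the neighbors, applies a weighted Hoeffding inequality, and maximizes over the weights. This leads to the following question:
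\begin{center}
\emph{Can the regret bound be proved by looking at one honest agent at a time?}
\end{center}

It can, once its additive constant is corrected. We do not prove the statement exactly as printed, because it is false. Our contributions are to:
\begin{itemize}[leftmargin=.2in]
\item give a short proof of the bound for every graph, attack and horizon, with the original logarithmic term and an additive constant depending only on the degree (Theorem~\ref{thm:upper});
\item recover the original constants at large horizons (Theorem~\ref{thm:large}), and prove the network-wide improvement under the $3f+1$ degree condition (Theorem~\ref{thm:network});
\item refute Theorems 2--4 of \cite{ZKVL} as stated, and show that our correction is necessary up to the power of the degree (Propositions~\ref{prop:false} and~\ref{prop:poly}).
\end{itemize}
Appendix~\ref{app:related} discusses earlier work and the origin of the tools. All remarks on \cite{ZKVL} refer to its arXiv version of October 2023.

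\section{Multi-agent Bandits with Byzantine Agents}

The model is that of \cite{ZKVL}. There are $N$ agents on a directed graph. Agent $i$ hears from a set $\cN_i$ of $d_i$ other agents, its neighbors, of which at most $f$ are Byzantine. Agents that are not Byzantine are called normal and form the set $\cH$. Byzantine messages may differ between recipients and may depend on the entire past of the network.

There are $M$ arms with means $\mu_1\ge\cdots\ge\mu_M$ and gaps $\Delta_k=\mu_1-\mu_k$. To avoid a trivial case we assume $\Delta_M>0$. A pull of arm $k$ returns a reward in $[0,1]$, drawn independently of the past from a distribution that has mean $\mu_k$ and may depend on the agent. As usual \cite[Section 4.6]{LS}, we regard the successive rewards of agent $j$ on arm $k$ as the terms of an i.i.d.\ sequence $Y_{j,k}(1),Y_{j,k}(2),\ldots$. We write $\bar Y_{j,k}(n)$ for the average of its first $n$ terms.

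Each normal agent pulls every arm once at time $0$ and one arm at each later time. Let $n_{i,k}(t)$ be the number of pulls of arm $k$ by agent $i$ through time $t$, so that $1\le n_{i,k}(t)\le t+1$. Its sample mean is $\bar x_{i,k}(t)=\bar Y_{i,k}(n_{i,k}(t))$. The individual and network regrets over times $1,\ldots,T$ are
\[
R_i(T)=\sum_{k:\,\Delta_k>0}\Delta_k\,\E\big[n_{i,k}(T)-1\big],
\qquad R(T)=\sum_{i\in\cH}R_i(T).
\]

\section{The Resilient UCB Algorithm}

We recall the algorithm of \cite{ZKVL}. At time $t$, each neighbor $j$ sends agent $i$ a count $n_{ji,k}(t)$ and a value $\bar x_{ji,k}(t)$ for every arm $k$. Normal neighbors send their true counts and sample means. A normal agent $i$ has a parameter $\kappa_i\in[1,2)$ and acts as follows.

\textbf{Consistency Filter:} For each arm $k$, it keeps the neighbors in
\[
\cA_{i,k}(t)=\{j\in\cN_i:\ \kappa_i n_{ji,k}(t)\ge n_{i,k}(t)\}.
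\]

\textbf{Trimmed Mean Filter:} From $\cA_{i,k}(t)$ it deletes the senders of the $f$ largest and the $f$ smallest values. The remaining set is $\cB_{i,k}(t)$, which is empty if $|\cA_{i,k}(t)|\le 2f$.

\textbf{Decision Making:} With $b=|\cB_{i,k}(t)|$, it computes
\[
z_{i,k}(t)=\frac{\bar x_{i,k}(t)+\sum_{j\in\cB_{i,k}(t)}\bar x_{ji,k}(t)}{b+1},
\qquad
g_{i,k}(t)=
\begin{cases}
1,& b=0,\\[2pt]
\frac{\kappa_i}{4}+\frac{\kappa_i}{4(b+1)}+\frac1{(b+1)^2},& b\ge1.
\end{cases}
\]
At time $t+1$ it pulls an arm maximizing $z_{i,k}(t)+C_{i,k}(t)$, where the bonus is
\[
C_{i,k}(t)=\sqrt{\frac{2g_{i,k}(t)\log t}{n_{i,k}(t)}}.
\]
All ties are broken arbitrarily. We read $\log 0$ as $0$; any other finite nonnegative value would give the same results. Since $b\le d_i$ and $\kappa_i<2$,
\begin{equation}\label{eq:g}
\frac{\kappa_i}{4}\Big(1+\frac1{d_i+1}\Big)\le g_{i,k}(t)\le 1 .
\end{equation}

\section{Logarithmic Regret under Byzantine Attacks}

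Put $G_{i,k}(T)=\max_{1\le t\le T}g_{i,k}(t)\log t$. Theorems 2 and 3 of \cite{ZKVL} assert that, for every normal agent $i$ and every $T$,
\begin{align}
R_i(T)&\le\sum_{k:\,\Delta_k>0}\bigg(\frac{8G_{i,k}(T)}{\Delta_k}+\Big(1+\frac{\pi^2}{3}\Big)\Delta_k\bigg)\label{eq:claim}\\
&\le\sum_{k:\,\Delta_k>0}\bigg(\frac{8\log T}{\Delta_k}+\Big(1+\frac{\pi^2}{3}\Big)\Delta_k\bigg)=:U(T).\nonumber
\end{align}
Here $U(T)$ is the UCB1 bound of \cite{ACF}. Theorem 4 of \cite{ZKVL} asserts that $R(T)<|\cH|\,U(T)$ when every agent has at least $3f+1$ neighbors. Because $G_{i,k}(T)$ is random, \eqref{eq:claim} can be read either in expectation or for each realization. It fails under both readings.

\begin{proposition}[Counterexample]\label{prop:false}
Take two Bernoulli arms with means $0.002$ and $0.001$, and let every $\kappa_i=3/2$. For each $T$ there are an integer $f$, a complete graph in which each agent has $3f+199$ neighbors, and an attack under which half of the normal agents have $R_i(T)\ge T\Delta_2/2$.
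\end{proposition}

At $T=10^9$ this gives $R(T)/|\cH|\ge 250{,}000$, whereas $U(T)<166{,}000$. All three assertions therefore fail. The corrected main theorem changes only the additive constant.

\begin{theorem}[Upper Bound]\label{thm:upper}
Let $K_i=8(d_i+2)^4$. For every normal agent $i$ and every $T\ge1$,
\[
R_i(T)\le\min_{1\le\tau\le T}\Bigg(\sum_{k:\,\Delta_k>0}\bigg(\frac{8\,\E[G_{i,k}(\tau)]}{\Delta_k}+K_i\Delta_k\bigg)+(T-\tau)\Delta_M\Bigg).
\]
In particular, $R_i(T)\le\sum_{k:\,\Delta_k>0}(8\log T/\Delta_k+K_i\Delta_k)$.
\end{theorem}

At large horizons no correction is needed.

\begin{theorem}[Original Constants]\label{thm:large}
If $i$ is normal and $\log T\ge16(d_i+2)^5$, then for every realization of the $G_{i,k}(T)$,
\[
R_i(T)\le\Big(2+\frac{2}{d_i+1}\Big)\sum_{k:\,\Delta_k>0}\frac{\log T}{\Delta_k}
\le\sum_{k:\,\Delta_k>0}\frac{8G_{i,k}(T)}{\Delta_k}.
\]
Thus \eqref{eq:claim} holds strictly under both readings, and $R(T)<|\cH|\,U(T)$ once $T$ meets this condition for all normal agents.
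\end{theorem}

The degree condition lowers the network's coefficient of $\log T$ below $8|\cH|$ at every horizon, as \cite{ZKVL} intended.

\begin{theorem}[Network Improvement]\label{thm:network}
Suppose that every normal agent has at least $3f+1$ neighbors, and let $\gamma=\frac14+\frac38\max_{i\in\cH}\kappa_i<1$. Then for every $T\ge1$,
\[
R(T)\le\sum_{k:\,\Delta_k>0}\bigg(\frac{8(|\cH|-1+\gamma)\log T}{\Delta_k}+\Delta_k\sum_{i\in\cH}K_i\bigg).
\]
\end{theorem}

The next result limits how far the constants in Theorems~\ref{thm:upper} and~\ref{thm:large} can be improved.

\begin{proposition}[Necessity of the Degree]\label{prop:poly}
For every sufficiently large $T$ there are a two-arm instance with $\Delta_2\ge1/12$, a complete graph of degree $d\le3T^7$, and an attack under which every normal agent, using $\kappa_i=1$, has $R_i(T)\ge T\Delta_2/2$.
\end{proposition}

On these instances any valid replacement for $K_i$ is at least $T/2-1152\log T=\Omega(d^{1/7})$. Since regret is nondecreasing, \eqref{eq:claim} also fails at every horizon $T'\ge T$ with $1152\log T'+5<T/2$. Hence the threshold on $\log T$ in Theorem~\ref{thm:large} must grow as a power of the degree too.

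The propositions are proved in Appendix~\ref{app:counter}, and the theorems in Appendix~\ref{app:analysis}. The two appendices are independent.

\textbf{Sketch of Proofs:}
Trimming places $z_{i,k}(t)$ between two honest sample means. The consistency filter ensures that each of them is based on at least $n_{i,k}(t)/\kappa_i$ samples. So a large error in $z_{i,k}(t)$ forces a large error in one of at most $d_i+1$ fixed i.i.d.\ sequences, and a union bound removes the network from the problem (Lemma~\ref{le:filter}). What remains is the single-agent analysis of UCB with bonus $\sqrt{\alpha\log t/(2n)}$. That analysis works for any $\alpha>1$, and \eqref{eq:g} supplies $\alpha=1+1/(d_i+1)$.

\subsection{Time-varying Graphs}

Suppose that the neighbor sets change with time, possibly depending on the past, and that each contains at most $f$ Byzantine agents. Theorems~\ref{thm:upper}--\ref{thm:network} then hold with $N-1$ in place of $d_i$, where Theorem~\ref{thm:network} requires its degree condition at every time. Indeed, $d_i$ enters the proofs only through \eqref{eq:g} and the union bound in Lemma~\ref{le:filter}, and that union can be taken over all normal agents. In particular, the conclusion $R(T)<|\cH|\,U(T)$ of \cite[Theorem 5]{ZKVL} for random graphs holds when $\log T\ge16(N+1)^5$.

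\section{Conclusion}

The logarithmic regret of resilient decentralized UCB follows from an order property of the trimmed mean and a single-agent argument. The additive constant must depend on the degree, because an attacker can steer the trimmed mean toward the least accurate honest agents. Our constants are too large to be informative at short horizons, and our counterexamples use large $f$. We leave open the best power of the degree, and whether \eqref{eq:claim} holds at every horizon when $f$ is small.

\appendix

\section{Related Work}\label{app:related}

The model, the algorithm and the form of the bounds are due to \cite{ZKVL}. So is the observation, used for Theorem~\ref{thm:network}, that a normal agent with the smallest count accepts all its normal neighbors. Hu, Wang and Chen \cite{HWC} later gave a different, epoch-based algorithm, whose regret bound improves with neighborhood size but has order $\log^2T$. We know of no other proof, and no earlier correction, of the bound in \cite{ZKVL}.

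Our tools are standard. The fact that trimming leaves only values in the range of the honest ones goes back to approximate Byzantine agreement \cite{DLPSW}. It is central to resilient consensus \cite{LZKS}, and has been used for bandits in \cite{ZKVL,XK,HWC}. Lemma~\ref{le:max} combines Hoeffding's exponential bound \cite{Hoe} with Ville's inequality \cite{Ville}. The three-way classification of pulls comes from \cite{ACF}. Grouping sample counts into geometric blocks is the peeling argument, used for UCB in \cite{GM,Bub}. The uneven split of the gap in the proof of Theorem~\ref{thm:large} follows \cite[Chapters 7--8]{LS}. What we add is the observation that the bonus of \cite{ZKVL} is large enough for these tools to apply to each neighbor separately, together with the counterexamples.

\section{Comparison With the Original Proof}

Case B of the proof of \cite[Theorem 2]{ZKVL} writes $z_{i,k}(t)$ as a weighted sum of normal sample means. It bounds a sum of probabilities over the neighbors' counts by its largest term. It then applies Hoeffding's inequality as though the weights were constants, although they are obtained by sorting the very samples being averaged. Neither step is valid, and these are the steps at which the dependence on the degree is lost. The proof of \cite[Theorem 4]{ZKVL} also exchanges a sum over agents with a maximum over time.

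The proof below needs no weight representation, no joint enumeration of counts and no optimization over weights. It does not use independence between different agents' simultaneous rewards either.

\begin{remark}
Here, as in \cite{ZKVL}, the non-cooperative benchmark is the upper bound $U(T)$. Beating it does not by itself show that an agent has smaller regret than it would actually incur alone.
\end{remark}

\section{Counterexamples}\label{app:counter}

In both examples all reward sequences are independent, and the Byzantine agents report the count $T+1$, so they pass the consistency filter through time $T$. Suppose that $h>f$ normal neighbors also pass. If all $f$ Byzantine agents report $1$, the retained values are the $h-f$ largest normal values. If they all report $0$, the retained values are the $h-f$ smallest.

\begin{example}\label{ex:one}
Use the arms and the $\kappa_i$ of Proposition~\ref{prop:false}. The graph is complete, with $f$ Byzantine agents and two groups $\cH_1,\cH_2$ of $m=f+100$ normal agents each. Call arm $k$ the \emph{assigned} arm of the agents in $\cH_k$. The Byzantine agents send each normal agent the value $1$ on its assigned arm and $0$ on the other arm.
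\end{example}

\textbf{Proof of Proposition~\ref{prop:false}:}
Fix $T$. In Example~\ref{ex:one}, let $\Omega$ be the event that, for both $k=1$ and $k=2$,
\begin{enumerate}[label=(\alph*)]
\item at least $100$ agents $j\in\cH_k$ have $Y_{j,k}(1)=\cdots=Y_{j,k}(T+1)=1$;
\item $\sum_{j\in\cH}\sup_n\bar Y_{j,k}(n)\le0.04\,m$.
\end{enumerate}
Sample means form a reverse martingale, so Doob's maximal inequality gives $\Prob(\sup_n\bar Y_{j,k}(n)>x)\le\mu_k/x$. Integrating $\min\{1,\mu_k/x\}$ over $[0,1]$ yields
\[
\E\big[\sup_n\bar Y_{j,k}(n)\big]\le\mu_k\big(1+\log(1/\mu_k)\big)<0.015 .
\]
Since $|\cH|=2m$, the law of large numbers shows that $\Prob(\Omega)\to1$ as $f\to\infty$. Choose $f\ge5$ with $\Prob(\Omega)\ge2/3$.

We claim that on $\Omega$, for $1\le t\le T$, each normal agent's count on its unassigned arm is at most $1+\lfloor t/4\rfloor$. Every agent of $\cH_2$ then pulls arm $2$ at least $3T/4$ times after time $0$, which proves the proposition.

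At time $0$ every neighbor passes on both arms, so $b=f+199$ on both and the bonuses are equal. On the assigned arm at least $99$ ones are retained by (a), so $z\ge99/(b+1)$. On the other arm, (b) allows at most $0.04m\le f$ ones among the normal values. They are all trimmed, so $z\le1/(b+1)$. Every normal agent therefore pulls its assigned arm, and the claim holds at $t=1$.

Suppose that it holds at some $1\le t<T$. An agent's two counts sum to $t+2$, so its assigned count lies in $[1+3t/4,\,1+t]$. For integers $t\ge1$,
\[
\tfrac32\big(1+\tfrac{3t}{4}\big)\ge1+t,
\qquad
\tfrac32\big(1+\lfloor t/4\rfloor\big)<1+\tfrac{3t}{4}.
\]
Thus, on its assigned arm, an agent accepts the other $f+99$ members of its group and rejects the opposite group. By (a) the $99$ retained values all equal $1$, so $z\ge0.99$.

On its unassigned arm, the agent accepts all $m$ members of the opposite group. Hence $b\ge100$ and $g<0.38$. The retained values are the smallest among at least $m$ normal values, so by (b) their average is at most $0.04$. Therefore $z\le0.04+1/101<0.05$. If the agent pulls this arm when its count is $n$, then $\sqrt{0.76\log t/n}\ge0.94$. This forces $t\ge3^n\ge4n-1$, so the new count satisfies $n+1\le1+\lfloor(t+1)/4\rfloor$. The claim follows by induction.
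\hfill$\square$

\begin{example}\label{ex:two}
Let $f=T^7$ and $b=8T^2-1$, and let every $\kappa_i=1$. The graph is complete, with $f$ Byzantine and $f+b+1$ normal agents. Arm $1$ is Bernoulli with mean $3/4$. Arm $2$ pays a constant $y\in[1/2,2/3]$, chosen below. The Byzantine agents report $0$ on both arms.
\end{example}

\textbf{Proof of Proposition~\ref{prop:poly}:}
Take $T$ large in Example~\ref{ex:two}, so that the degree is $2f+b\le3T^7$. Let $g=\frac14+\frac1{4(b+1)}+\frac1{(b+1)^2}\le\frac38$. For $0\le t<T$ and $1\le n\le t+1$, put
\[
\varphi(t,n)=\sqrt{2g\log t}\,\big(n^{-1/2}-(t+2-n)^{-1/2}\big).
\]
The intervals $[\varphi(t,n),\varphi(t,n)+\frac1{b+1}]$ number at most $T^2$ and have total length at most $1/8$. Choose $y\in[1/2,2/3]$ outside all of them.

Let $r=\lfloor1+3\log T\rfloor$. The first $r$ rewards of an agent on arm $1$ are all zero with probability $4^{-r}\ge T^{-4.2}/4$. The number of such normal agents is binomial with mean at least $T^{2.8}/4$, so it is at least $b+1$ with probability tending to $1$. On this event we show by induction that, through time $T$, all normal agents act alike and their count on arm $1$ is at most $r$.

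Suppose that their common count on arm $1$ at time $t<T$ is $n\le r$. Every neighbor passes, so $b$ values are retained on each arm. They are all $0$ on arm $1$ and all $y$ on arm $2$. Hence $0\le z_{i,1}(t)\le1/(b+1)$ and $z_{i,2}(t)=y$, while $C_{i,1}(t)-C_{i,2}(t)=\varphi(t,n)$. By the choice of $y$, all normal agents pull arm $1$ if $\varphi(t,n)>y$, and all pull arm $2$ otherwise. In the first case $n<8g\log T\le3\log T$, so $n+1\le r$. This completes the induction, and gives $R_i(T)\ge(1-o(1))(T-r)\Delta_2\ge T\Delta_2/2$.
\hfill$\square$

\section{Analysis}\label{app:analysis}

Fix a normal agent $i$, and write $D=d_i+1$ and $\kappa=\kappa_i$. We use two textbook facts. Hoeffding's lemma \cite{Hoe} states that $\E[e^{\lambda(Y-\E Y)}]\le e^{\lambda^2/8}$ for every random variable $Y\in[0,1]$ and real $\lambda$. Ville's inequality \cite{Ville} states that a nonnegative supermartingale starting at $1$ ever reaches a level $a>0$ with probability at most $1/a$.

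\begin{lemma}\label{le:max}
Let $\bar Y(n)$ be the sample means of an i.i.d.\ sequence in $[0,1]$ with mean $\mu$. For real $m\ge0$, $\varepsilon>0$ and either fixed sign,
\[
\Prob\big(\exists\, n\ge m:\ \pm(\bar Y(n)-\mu)\ge\varepsilon\big)\le e^{-2m\varepsilon^2}.
\]
\end{lemma}

\textbf{Proof of Lemma~\ref{le:max}:}
By Hoeffding's lemma, $\exp\big(\pm4\varepsilon n(\bar Y(n)-\mu)-2n\varepsilon^2\big)$ is a supermartingale starting at $1$. On the stated event it reaches $e^{2m\varepsilon^2}$. Apply Ville's inequality.
\hfill$\square$

\begin{lemma}\label{le:filter}
For every arm $k$, real $m\ge0$, $\varepsilon>0$ and either fixed sign,
\[
\Prob\big(\exists\, t:\ n_{i,k}(t)\ge m\ \text{ and }\ \pm(z_{i,k}(t)-\mu_k)\ge\varepsilon\big)\le D\,e^{-2m\varepsilon^2/\kappa}.
\]
\end{lemma}

\textbf{Proof of Lemma~\ref{le:filter}:}
A retained value and the $f$ values trimmed from the top come from $f+1$ members of $\cA_{i,k}(t)$, one of which is normal. So each term averaged in $z_{i,k}(t)$, and hence $z_{i,k}(t)$ itself, is at most $\bar x_{j,k}(t)$ for some normal $j\in\cA_{i,k}(t)\cup\{i\}$. Any such $j$ has $n_{j,k}(t)\ge n_{i,k}(t)/\kappa$. The event with the plus sign therefore implies that $\bar Y_{j,k}(n)-\mu_k\ge\varepsilon$ for some normal $j\in\cN_i\cup\{i\}$ and some $n\ge m/\kappa$. Apply Lemma~\ref{le:max} to each of these at most $D$ agents. The minus sign is symmetric.
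\hfill$\square$

\textbf{Proof of Theorem~\ref{thm:upper}:}
Since $R_i(T)\le R_i(\tau)+(T-\tau)\Delta_M$, it suffices to treat $\tau=T$. Fix an arm $k$ with $\Delta=\Delta_k>0$, and let $\ell=2\kappa\log T/\Delta^2$. Call a time $t\in\{0,\ldots,T-1\}$ \emph{exceptional} if $t\le1$ or if one of the following holds:
\begin{enumerate}[label=(\Alph*)]
\item $z_{i,1}(t)+C_{i,1}(t)<\mu_1$;
\item $n_{i,k}(t)\ge\ell$ and $z_{i,k}(t)\ge\mu_k+\Delta/2$.
\end{enumerate}
Suppose that $t$ is not exceptional and arm $k$ is pulled at time $t+1$. Then $z_{i,k}(t)+C_{i,k}(t)\ge\mu_1$, so either $n_{i,k}(t)<\ell$ or $C_{i,k}(t)>\Delta/2$. Since $g_{i,k}(T)\ge\kappa/4$,
\begin{equation}\label{eq:regular}
n_{i,k}(t)<\frac{8}{\Delta^2}\max\Big\{\frac{\kappa}{4}\log T,\ g_{i,k}(t)\log t\Big\}\le\frac{8G_{i,k}(T)}{\Delta^2}.
\end{equation}
Different pulls start from different positive integer counts, so there are at most $8G_{i,k}(T)/\Delta^2$ such pulls. It remains to bound the expected number of exceptional times by $K_i$.

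By Lemma~\ref{le:filter}, the probability that (B) ever occurs is at most $De^{-\ell\Delta^2/(2\kappa)}=D/T$. So (B) contributes at most $D$ times in expectation.

For (A), fix $t\ge2$ and put $s=2D+1$ and $q=s/(s-1)$. Then $\log q\ge1/s$ and $(1+1/D)/q=1+1/s$. The count $n_{i,1}(t)$ lies in $[q^r,q^{r+1})$ for some integer $0\le r\le s\log(t+1)$, and in that block \eqref{eq:g} gives
\[
C_{i,1}(t)^2\ge\frac{\kappa(1+1/s)\log t}{2q^r}.
\]
Apply Lemma~\ref{le:filter} to each block, with $m=q^r$ and $\varepsilon^2$ equal to this lower bound. It follows that (A) holds at time $t$ with probability at most $D(1+s\log(t+1))\,t^{-1-1/s}$. The sum over $t\ge2$ is at most
\[
D\int_1^\infty\big(1+s\log(3u)\big)u^{-1-1/s}\,du=D(s+s^2\log3+s^3).
\]
The expected number of exceptional times is therefore at most
\[
2+D+D(s+2s^2+s^3)\le D(s+1)^3=8D(D+1)^3\le K_i .\tag*{$\square$}
\]

\textbf{Proof of Theorem~\ref{thm:large}:}
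Keep the notation above and set $\theta=1/(6D)$. Times $t\le1$ and times satisfying (A) account for at most $K_i$ pulls of arm $k$ in expectation. Every other pull, at time $t+1$ say, has
\[
C_{i,k}(t)>(1-\theta)\Delta
\qquad\text{or}\qquad
z_{i,k}(t)\ge\mu_k+\theta\Delta .
\]
Since $g_{i,k}(t)\le1$, a pull of the first kind starts from a count below $2\log T/((1-\theta)\Delta)^2\le(2+1/D)\log T/\Delta^2$. This also bounds the number of such pulls. At most one pull starts from each count $m$, so by Lemma~\ref{le:filter} the expected number of the second kind is at most
\[
\sum_{m\ge1}De^{-2m\theta^2\Delta^2/\kappa}\le\frac{D\kappa}{2\theta^2\Delta^2}\le\frac{36D^3}{\Delta^2}\le\frac{K_i}{\Delta^2}.
\]
As $\Delta\le1$ and $\log T\ge2DK_i$,
\[
\Delta^2\,\E[n_{i,k}(T)-1]\le(2+1/D)\log T+2K_i\le(2+2/D)\log T .
\]
By \eqref{eq:g} and $\kappa\ge1$, the last expression never exceeds $8G_{i,k}(T)$. Divide by $\Delta$ and sum over the arms.
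\hfill$\square$

\textbf{Proof of Theorem~\ref{thm:network}:}
Fix a suboptimal arm $k$ and let $L=8\log T/\Delta_k^2$. Call a pull of arm $k$ at a time $t+1\le T$ \emph{regular} if $t$ is not exceptional for the agent making it. The other pulls number at most $\sum_{i\in\cH}K_i$ in expectation. By \eqref{eq:regular} and \eqref{eq:g}, a regular pull by agent $i$ starts from a count $n<g_{i,k}(t)L\le L$.

Each agent makes at most one pull from a given count $n$. Suppose that all normal agents make one by time $T$, and let $i$ be a last one to do so, at time $t+1$. At time $t$ every normal count is at least $n$. Agent $i$ thus accepts all its normal neighbors, of which there are at least $2f+1$. Hence $\cB_{i,k}(t)\ne\emptyset$ and $g_{i,k}(t)\le\gamma$, so this pull is not regular if $n\ge\gamma L$.

There are consequently at most $|\cH|$ regular pulls from each count $n<\gamma L$, at most $|\cH|-1$ from each other count $n<L$, and none from larger counts. Their total is at most $(|\cH|-1+\gamma)L$. Multiply by $\Delta_k$ and sum over the arms.
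\hfill$\square$

\end{document}
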